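\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Multi-Objective Iterative Hard Thresholding:\\
Sharp Global Guarantees and Polynomial-Time Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the minimization of $m\ge2$ smooth objectives over vectors with at most $s$ nonzero components. Lapucci and Mansueto proved that the cluster points of their Multi-Objective Iterative Hard Thresholding method are $L$-stationary, a necessary condition for Pareto optimality. Under the same assumptions, we show that these points satisfy a global inequality, with the best possible constant, against all sufficiently sparse vectors. For restricted $\mu$-strongly convex objectives, the whole sequence converges linearly. If $\kappa=L/\mu\ge3/2$, its limit is guaranteed not to be strictly dominated by any $r$-sparse vector exactly when
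\[
s\ge\big(\kappa\sqrt r+(\kappa-1)\sqrt a\big)^2+m-1-a,\qquad a=\min\{m-1,r\}.
\]
We also show that the original iteration is $\mathcal{NP}$-hard already for two objectives, and we give a variant with all the above guarantees whose iterations take polynomial time for fixed $m$. Finally, we approximate the whole $r$-sparse Pareto front by $s$-sparse solutions.
\end{abstract}

\noindent\textbf{Keywords} Multi-objective optimization $\cdot$ Cardinality constraints $\cdot$ Hard thresholding $\cdot$ Global optimality

\noindent\textbf{Mathematics Subject Classification (2020)} 90C26 $\cdot$ 90C29 $\cdot$ 90C46

\section{Introduction}

Multi-objective optimization (MOO) deals with decisions that are judged by several conflicting criteria. Scalarization methods \cite{pascoletti} reduce such a problem to a family of single-objective ones, whereas descent methods \cite{fliege} look for steps that improve all the criteria together. On convex problems the latter are well understood: their distance from weak Pareto optimality can be bounded at every iteration, and it vanishes linearly under strong convexity \cite{tanabe}.

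A bound on the number of nonzero variables destroys convexity and makes even least squares $\mathcal{NP}$-hard \cite{natarajan}. With one objective, there are two kinds of results for the standard \textit{Iterative Hard Thresholding} (\texttt{IHT}) algorithm. Beck and Eldar \cite{beck} proved that its cluster points are $L$-stationary. Jain, Tewari and Kar \cite{jain} proved a global statement: under restricted strong convexity, \texttt{IHT} with $s$ nonzeros does at least as well as the best vector with $r$ nonzeros, provided that $s/r$ is large in terms of the condition number $\kappa$. Liu and Barber \cite{liu} located the exact threshold at $s=\kappa^2r$. Other thresholding schemes need only $O(\kappa r)$ nonzeros \cite{axiotis,liu}, and extra constraints whose projection preserves supports are treated in \cite{vazelhes}.

The study of sparse problems with several objectives is more recent. First-order conditions were given in \cite{garmanjani,lapucci22} and second-order ones in \cite{huyen1,huyen2}. Lapucci and Mansueto \cite{lm} extended $L$-stationarity to MOO and introduced \textit{Multi-Objective Iterative Hard Thresholding} (\texttt{MOIHT}), which solves a mixed-integer program at each iteration. Their main convergence result, later carried over to portfolio constraints in \cite{annunziata}, states that its cluster points are $L$-stationary. They also observed numerically that, on ill-conditioned instances, such points can lie far from the Pareto front. We are not aware of any global guarantee for the method. The scalar theory does not provide one, since an $L$-stationary point need not be $L$-stationary for any weighted sum of the objectives (Example~\ref{ex:two}).

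In this paper, we strengthen the convergence result of \cite{lm} to a global one and we determine when this is possible. With $m$ objectives and $\kappa\ge3/2$, the exact counterpart of the threshold $\kappa^2r$ is
\begin{equation}\label{eq:threshold}
s^\star(\kappa)=\big(\kappa\sqrt r+(\kappa-1)\sqrt a\big)^2+b,
\qquad a=\min\{m-1,r\},\qquad b=m-1-a.
\end{equation}
If $s\ge s^\star(\kappa)$, then from every starting point \texttt{MOIHT} converges linearly to a solution that no $r$-sparse vector improves in all the objectives. If $s<s^\star(\kappa)$, this fails on quadratic problems. Thus, as $m$ grows from $1$ to $r+1$, the threshold rises from $\kappa^2r$ to $(2\kappa-1)^2r$, and each further objective costs exactly one nonzero. The inequality behind this result needs no convexity and holds under the assumptions of \cite{lm}. Moreover, the mixed-integer subproblem can be avoided: for fixed $m$, both the original conclusion and the new ones are obtained with polynomial-time iterations. Our main statement is Proposition~\ref{prop:main}, and Proposition~\ref{prop:sharp} is the matching lower bound.

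The paper proceeds as follows. Section~\ref{sec:prel} fixes the notation and recalls the result of \cite{lm}. In Section~\ref{sec:opt}, we derive the global properties of $L$-stationary points and prove that they are sharp. In Section~\ref{sec:alg}, we describe the polynomial-time variant, analyze the convergence of both methods and turn to the approximation of the Pareto front. Section~\ref{sec:concl} contains some final comments.

\section{Preliminaries}\label{sec:prel}

Throughout, $m\ge2$ and $1\le r\le s<n$ are integers, $a$, $b$ and $s^\star$ are as in \eqref{eq:threshold}, and $F:\R^n\to\R^m$ is continuously differentiable. The problem of interest is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\;F(x)=(f_1(x),\ldots,f_m(x))^\top\quad\text{s.t.}\quad\|x\|_0\le s,
\end{equation}
where $\|x\|_0$ counts the nonzero components of $x$. We write $\Omega_r=\{x\in\R^n\mid\|x\|_0\le r\}$ and $\Omega=\Omega_s$. Inequalities between vectors are componentwise. The next definition is the multi-objective form of the restricted optimality studied in \cite{jain,liu}.

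\begin{definition}
A point $\bar x\in\Omega$ is \textit{weakly $r$-Pareto optimal} if no $y\in\Omega_r$ satisfies $F(y)<F(\bar x)$. It is \textit{$r$-Pareto optimal} if no $y\in\Omega_r$ satisfies $F(y)\le F(\bar x)$ and $F(y)\ne F(\bar x)$.
\end{definition}

Both notions are global, since $y$ may have any support and any distance from $\bar x$. For $r=s$ they are the usual Pareto optimality concepts for \eqref{eq:prob}.

\medskip
\noindent\textbf{Additional notation:} The symbol $\|\cdot\|$ stands for the Euclidean norm and $S_1(x)=\{i\mid x_i\ne0\}$ for the support of $x$. For an index set $J$, we let $\bar J$ be its complement in $\{1,\ldots,n\}$, $x_J$ the corresponding subvector of $x$, and $\R^n_J=\{x\mid S_1(x)\subseteq J\}$. The coordinate vectors are $e_i$, and $\one_N,\zero_N\in\R^N$ have all entries equal to one and to zero.

\subsection{$L$-Stationarity and the \texttt{MOIHT} Algorithm}

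For $L>0$ and $x\in\Omega$, let
\[
Q_L(x,z)=\max_{j=1,\ldots,m}\nabla f_j(x)^\top(z-x)+\frac L2\|z-x\|^2,
\qquad
\theta_L(x)=\min_{z\in\Omega}Q_L(x,z).
\]
The minimum is attained by coercivity, and $\theta_L(x)\le Q_L(x,x)=0$.

\begin{definition}[{\cite[Definition 5]{lm}}]
We call $\bar x\in\Omega$ \textit{$L$-stationary} when $\theta_L(\bar x)=0$.
\end{definition}

Starting at $x_0\in\Omega$, \texttt{MOIHT} performs the update
\begin{equation}\label{eq:moiht}
x_{k+1}\in\argmin_{z\in\Omega}Q_L(x_k,z)
\end{equation}
until it meets an $L$-stationary point; in that case we regard the sequence as constant from then on. The analysis in \cite{lm} rests on two assumptions.

\begin{assumption}\label{ass:lip}
Each $\nabla f_j$ is Lipschitz continuous with constant $L(f_j)$. We set $\bar L=\max_jL(f_j)$.
\end{assumption}

\begin{assumption}\label{ass:level}
For every $\zeta\in\R^m$, the set $\{x\in\Omega\mid F(x)\le\zeta\}$ is bounded.
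\end{assumption}

Assumption~\ref{ass:lip} gives the descent lemma
\begin{equation}\label{eq:descent}
f_j(z)\le f_j(x)+\nabla f_j(x)^\top(z-x)+\frac{\bar L}2\|z-x\|^2\qquad\forall\,x,z\in\R^n.
\end{equation}
The following is the result we are going to improve.

\begin{proposition}[{\cite[Proposition 3]{lm}}]\label{prop:lm}
Under Assumptions~\ref{ass:lip}--\ref{ass:level} and for $L>\bar L$, any \texttt{MOIHT} sequence has cluster points, and all of them are $L$-stationary.
\end{proposition}

\section{Global Optimality Conditions}\label{sec:opt}

On a convex set, a stationary point $x$ is compared with a competitor $y$ through the point $w=x+t(y-x)$. In our setting $w$ may have $s+r$ nonzeros. Truncating it is not enough, because the resulting error may favor one objective and penalize another. We shall instead sparsify $w$ along the subspace on which all the linearized objectives agree, which has codimension at most $m-1$.

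The first lemma bounds the cost of doing so. Its proof removes one coordinate at a time, as in greedy subset selection \cite{avron,dehoog} and reverse volume sampling \cite{derezinski}, whose bounds correspond to equal weights $p_i$. Without the subspace, the bound is related to the variational formula for the $k$-support norm \cite{argyriou,mcdonald}. To obtain the exact threshold we need unequal weights and the subspace together. We handle them by raising the smallest weights at each step, in the spirit of Till\'e's elimination procedure \cite{tille}.

\begin{lemma}\label{lem:sparsify}
Let $V\subseteq\R^n$ be a subspace of codimension at most $m-1$, $R$ an index set, $w\in\R^n_R$ and $u\in\R^n$. Let $\pi\in(0,1]$ and $p_i\in[\pi,1]$, $i\in R$, satisfy
\begin{equation}\label{eq:budget}
\sum_{i\in R}p_i+(m-1)(1-\pi)\le s.
\end{equation}
Then, there exists $z\in(w+V)\cap\Omega$ such that
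\begin{equation}\label{eq:sparsify}
\|z\|^2-2u^\top z\le\sum_{i\in R}\frac{w_i^2}{p_i}-2u^\top w.
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction on $|R|$. If $|R|\le s$, we take $z=w$. Let $|R|\ge s+1$.

\emph{Step 1: new weights.} The continuous function
\[
\chi(\rho)=\sum_{i\in R}\max\{\rho-p_i,0\}-(m-1)(\rho-\pi)-\rho
\]
satisfies $\chi(\pi)=-\pi<0$ and, by \eqref{eq:budget}, $\chi(1)\ge|R|-s-1\ge0$. Hence $\chi(\pi')=0$ for some $\pi'\in(\pi,1]$. Set $p_i'=\max\{p_i,\pi'\}$, $\alpha_i=1-p_i/p_i'$ and $\bar\alpha=1-\pi/\pi'$. Then $0\le\alpha_i\le\bar\alpha<1$, and dividing $\chi(\pi')=0$ by $\pi'$ gives
\begin{equation}\label{eq:alpha}
\sum_{i\in R}\alpha_i=1+(m-1)\bar\alpha.
\end{equation}

\emph{Step 2: removal of a coordinate.} On $\R^n_R$, consider the inner product $\langle v,v'\rangle=\sum_{i\in R}v_iv_i'/p_i'$, with orthonormal basis $\tilde e_i=\sqrt{p_i'}\,e_i$. The subspace $V_R=V\cap\R^n_R$ has codimension at most $m-1$ in $\R^n_R$. Let $P$ be the orthogonal projector onto $V_R$ for this inner product, and let $\ell_i=\langle P\tilde e_i,\tilde e_i\rangle\in[0,1]$. Taking the trace of $I-P$, we get $\sum_{i\in R}(1-\ell_i)\le m-1$. Thus, by \eqref{eq:alpha},
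\begin{equation}\label{eq:leverage}
\sum_{i\in R}\alpha_i\ell_i\ge\sum_{i\in R}\alpha_i-(m-1)\bar\alpha=1.
\end{equation}
Let $\hat w=w+h$ minimize $E(v)=\langle v,v\rangle-2u^\top v$ over $w+V_R$, so that $E(\hat w+v)=E(\hat w)+\langle v,v\rangle$ for all $v\in V_R$. Whenever $\ell_i>0$, the point
\[
w^{(i)}=\hat w-\frac{\langle\hat w,\tilde e_i\rangle}{\ell_i}P\tilde e_i\in w+V_R
\]
has zero $i$-th component, and $E(w^{(i)})-E(\hat w)=\hat w_i^2/(p_i'\ell_i)$. We average these increments with weights proportional to $\alpha_i\ell_i$. By \eqref{eq:leverage}, some index $l$ with $\alpha_l\ell_l>0$ satisfies
\[
E(w^{(l)})\le E(\hat w)+\sum_{i\in R}\frac{\alpha_i\hat w_i^2}{p_i'}.
\]
Now, $\alpha_i(w_i+h_i)^2\le\frac{\alpha_i}{1-\alpha_i}w_i^2+h_i^2$ by convexity of the square, and $E(\hat w)+\langle h,h\rangle=E(w)$. Since $(1-\alpha_i)p_i'=p_i$, we obtain
\begin{equation}\label{eq:onestep}
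E(w^{(l)})\le E(w)+\sum_{i\in R}\frac{\alpha_i}{1-\alpha_i}\frac{w_i^2}{p_i'}
=\sum_{i\in R}\frac{w_i^2}{p_i}-2u^\top w.
\end{equation}

\emph{Step 3: induction.} From $\alpha_l>0$ we get $p_l'=\pi'$. Therefore,
\[
\sum_{i\in R\setminus\{l\}}p_i'+(m-1)(1-\pi')=\sum_{i\in R}p_i+(m-1)(1-\pi)+\chi(\pi')\le s.
\]
The induction hypothesis applies to $R\setminus\{l\}$, $w^{(l)}$, $p'$ and $\pi'$. It yields $z\in(w+V)\cap\Omega$ with $\|z\|^2-2u^\top z\le E(w^{(l)})$, and \eqref{eq:onestep} completes the proof.
\end{proof}

Given $\kappa\ge3/2$ with $s\ge s^\star(\kappa)$, we define
\begin{equation}\label{eq:t}
\nu=\min\left\{1,\ \sqrt{\frac ar}+\frac{s-s^\star(\kappa)}{\kappa(\kappa-1)r}\right\},
\qquad
t=\frac{\nu}{\kappa\nu+\kappa-1}.
\end{equation}
Since $a\ge1$, we have $\nu\in(0,1]$ and $0<t\le1/(2\kappa-1)\le1/2$. The second lemma provides a feasible substitute for $x+t(y-x)$ that works for all the objectives at once.

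\begin{lemma}\label{lem:key}
Let $L>0$, $\kappa\ge3/2$ and $s\ge s^\star(\kappa)$. For all $x\in\Omega$, $y\in\Omega_r$ and $g_1,\ldots,g_m\in\R^n$, there exists $z\in\Omega$ such that
\begin{equation}\label{eq:key}
g_j^\top(z-x)+\frac L2\|z-x\|^2\le t\left(g_j^\top(y-x)+\frac L{2\kappa}\|y-x\|^2\right),\qquad j=1,\ldots,m.
\end{equation}
\end{lemma}

\begin{proof}
Let $p=\kappa t\in(0,1)$ and define $q\in(0,1)$ by either of the equivalent identities
\begin{equation}\label{eq:q}
\frac1q-1=\frac{p(1-p)}{(\kappa-p)^2},
\qquad
\frac1{1-q}=\frac{\kappa^2}p+\frac{(\kappa-1)^2}{1-p}.
\end{equation}
Since $t\le1/2$, we have $\kappa-p\ge p$, so the first identity gives $q\ge p$. The second one gives $1-q\le p$. Using $p/(1-p)=\kappa\nu/(\kappa-1)$, it also gives
\begin{equation}\label{eq:count}
\frac{rp+a(1-p)}{1-q}=\kappa^2r+(\kappa-1)^2a+\kappa(\kappa-1)\left(r\nu+\frac a\nu\right)\le s-b.
\end{equation}
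The inequality holds because, by \eqref{eq:t}, $a/\nu\le\sqrt{ar}$ and $r\nu\le\sqrt{ar}+(s-s^\star(\kappa))/(\kappa(\kappa-1))$.

Let $w=x+t(y-x)$ and $R=S_1(x)\cup S_1(y)$. Set $\pi=p$ if $b=0$ and $\pi=q$ if $b>0$, and choose
\[
p_i=\begin{cases}
1&\text{if }i\in S_1(x)\cap S_1(y),\\
q&\text{if }i\in S_1(x)\setminus S_1(y),\\
\pi&\text{if }i\in S_1(y)\setminus S_1(x).
\end{cases}
\]
All the weights lie in $[\pi,1]$. With $c=|S_1(x)\cap S_1(y)|$, and since $q+\pi\ge1$, the left-hand side of \eqref{eq:budget} is at most
\[
c+(s-c)q+(r-c)\pi+(m-1)(1-\pi)\le sq+r\pi+(m-1)(1-\pi).
\]
The last quantity equals $sq+rp+a(1-p)+b(1-q)$: this is clear if $b=0$, and follows from $a=r$ if $b>0$. By \eqref{eq:count} it is at most $s$, so \eqref{eq:budget} holds.

Next, we claim that
\begin{equation}\label{eq:coord}
(w_i-x_i)^2+\left(\frac1{p_i}-1\right)w_i^2\le\frac t\kappa(y_i-x_i)^2\qquad\forall\,i\in R.
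\end{equation}
On $S_1(x)\cap S_1(y)$, this follows from $t\le1/\kappa$. On $S_1(y)\setminus S_1(x)$, the left-hand side is $t^2y_i^2/\pi\le t^2y_i^2/p=ty_i^2/\kappa$. On $S_1(x)\setminus S_1(y)$, by \eqref{eq:q} and $1-t=(\kappa-p)/\kappa$, it is $(t^2+p(1-p)/\kappa^2)x_i^2=tx_i^2/\kappa$.

We now apply Lemma~\ref{lem:sparsify} with $V=\{v\mid g_1^\top v=\cdots=g_m^\top v\}$ and $u=x-g_1/L$. Rearranging \eqref{eq:sparsify} and summing \eqref{eq:coord}, we get
\[
g_1^\top(z-w)+\frac L2\|z-x\|^2
\le\frac L2\left(\|w-x\|^2+\sum_{i\in R}\Big(\frac1{p_i}-1\Big)w_i^2\right)
\le\frac{Lt}{2\kappa}\|y-x\|^2.
\]
As $z-w\in V$, we have $g_j^\top(z-x)=g_1^\top(z-w)+t\,g_j^\top(y-x)$ for every $j$, and \eqref{eq:key} follows.
\end{proof}

We can now state a global property of $L$-stationary points which requires neither convexity nor Assumptions~\ref{ass:lip}--\ref{ass:level}. When $s\ge s^\star(3/2)$, we set
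\[
\kappa^\star=\frac{\sqrt{s-b}+\sqrt a}{\sqrt r+\sqrt a}.
\]
The function $s^\star$ is strictly increasing on $[1,\infty)$, and $\kappa^\star\ge3/2$ solves $s^\star(\kappa^\star)=s$.

\begin{proposition}\label{prop:global}
Let $L>0$, $\kappa\ge3/2$ and $s\ge s^\star(\kappa)$. Then,
\begin{equation}\label{eq:theta}
\theta_L(x)\le t\,Q_{L/\kappa}(x,y)\qquad\forall\,x\in\Omega,\ y\in\Omega_r.
\end{equation}
Moreover, every $L$-stationary point $\bar x$ satisfies
\begin{equation}\label{eq:vi}
\max_{j=1,\ldots,m}\nabla f_j(\bar x)^\top(y-\bar x)\ge-\frac L{2\kappa^\star}\|y-\bar x\|^2\qquad\forall\,y\in\Omega_r.
\end{equation}
\end{proposition}

\begin{proof}
For \eqref{eq:theta}, take $g_j=\nabla f_j(x)$ in \eqref{eq:key} and maximize both sides over $j$. For \eqref{eq:vi}, use \eqref{eq:theta} with $\kappa=\kappa^\star$ and $x=\bar x$, recalling that $t>0$.
\end{proof}

To pass from gradients to objective values, we use restricted strong convexity, as in the scalar theory \cite{jain,liu}.

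\begin{assumption}\label{ass:rsc}
There exists $\mu>0$ such that, for all $j$ and all $x,y\in\Omega$,
\[
f_j(y)\ge f_j(x)+\nabla f_j(x)^\top(y-x)+\frac\mu2\|y-x\|^2.
\]
\end{assumption}

\begin{corollary}\label{cor:pareto}
Let Assumption~\ref{ass:rsc} hold and $\kappa=L/\mu\ge3/2$. If $s\ge s^\star(\kappa)$, every $L$-stationary point is weakly $r$-Pareto optimal. If $s>s^\star(\kappa)$, every $L$-stationary point is $r$-Pareto optimal.
\end{corollary}

\begin{proof}
By \eqref{eq:vi} and Assumption~\ref{ass:rsc}, we have $\max_j(f_j(y)-f_j(\bar x))\ge\frac L2(1/\kappa-1/\kappa^\star)\|y-\bar x\|^2$ for all $y\in\Omega_r$. The coefficient is nonnegative in the first case and positive in the second.
\end{proof}

We now show that the threshold cannot be lowered. In the construction, the additional objectives force a step to spend up to $m-1$ nonzeros on components of negligible size.

\begin{proposition}\label{prop:sharp}
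Let $L>\mu>0$, $\kappa=L/\mu$, $r\le s<s^\star(\kappa)$ and $n\ge s+r$. Then, there exist $\bar x\in\Omega$, $\bar y\in\Omega_r$ and objectives
\[
f_j(z)=g_j^\top(z-\bar x)+\frac\mu2\|z-\bar x\|^2,\qquad j=1,\ldots,m,
\]
such that $\bar x$ is $L$-stationary and $F(\bar y)<F(\bar x)$.
\end{proposition}

\begin{proof}
Let $b'=\min\{b,s-r\}$ and $N=s-b'$. Then $r\le N<(\kappa\sqrt r+(\kappa-1)\sqrt a)^2$, whence
\[
\gamma=\frac{\sqrt r+\sqrt a}{\sqrt N+\sqrt a}>\frac1\kappa,
\qquad
\lambda=\frac{\sqrt N}{\sqrt N+\sqrt a}\in\left[\tfrac12,1\right).
\]
Choose disjoint index sets $U,W,A,B$ of sizes $N,\,r-a,\,a,\,b'$, and let $C=U\cup W$. Given $\varepsilon>0$, let $\bar x$ equal $1$ on $U$ and $\varepsilon$ on $B$, and let $\bar y$ equal $\sqrt N/(\sqrt r+\sqrt a)$ on $W$ and $\varepsilon$ on $A$. All their other components are zero. For $\sigma(z)=\sum_{i\in C}z_i$, we have $\sigma(\bar x)=N$ and $\sigma(\bar y)=\sqrt N(\sqrt r-\sqrt a)\in[0,N)$. Define the affine functions
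\[
\tau(z)=\frac{N-\sigma(z)}{N-\sigma(\bar y)},\qquad
h_i(z)=\begin{cases}z_i/\varepsilon-\tau(z)&\text{if }i\in A,\\ z_i/\varepsilon-1+\tau(z)&\text{if }i\in B,\end{cases}
\qquad h_0=-\sum_{i\in A\cup B}h_i.
\]
There are $a+b'+1\le m$ functions $h_i$. They vanish at $\bar x$ and $\bar y$, and they sum to zero. Hence their pointwise maximum $H$ satisfies $|h_i|\le mH$ for each $i$.

Let $\psi(z)=\sum_{i\in C}(\bar x_i-\lambda)(z_i-\bar x_i)$. We choose $g_1,\ldots,g_m$ so that the functions $g_j^\top(z-\bar x)$ run through all the functions $L(\psi(z)+mNh_i(z))$, with repetitions if needed. Then
\[
\frac2LQ_L(\bar x,z)\ge\phi(z)+2mNH(z),
\]
where
\[
\phi(z)=2\psi(z)+\|z_C-\bar x_C\|^2=\|z_C\|^2-2\lambda\sigma(z)+(2\lambda-1)N.
\]
To prove that $\bar x$ is $L$-stationary, we check that $\phi(z)\ge-2mNH(z)$ for every $z\in\Omega$.
\begin{enumerate}
\item Suppose that $z$ has no zero component in $A\cup B$. Then $\|z_C\|_0\le N-a$. Since $z_l^2-2\lambda z_l\ge-\lambda^2$, we get $\phi(z)\ge(2\lambda-1)N-\lambda^2(N-a)=0$.
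\item Suppose that $z$ has no zero component in $B$, but $z_i=0$ for some $i\in A$. Then $\|z_C\|_0\le N$, and summing $z_l^2\ge2z_l-1$ over the support of $z_C$ gives $\|z_C\|^2\ge2\sigma(z)-N$. Thus
$\phi(z)\ge2(1-\lambda)(\sigma(z)-N)\ge-2N|\tau(z)|=-2N|h_i(z)|$.
\item Suppose that $z_i=0$ for some $i\in B$. Then $b>0$, so that $a=r$, $\sigma(\bar y)=0$ and $h_i(z)=-\sigma(z)/N$. As $\lambda\in[\frac12,1)$, we get $\phi(z)\ge-2|\sigma(z)|=-2N|h_i(z)|$.
\end{enumerate}
Finally, a direct computation gives
\[
D=\|\bar y_C-\bar x_C\|^2=\frac{2N\sqrt r}{\sqrt r+\sqrt a},
\qquad
\psi(\bar y)=-(1-\lambda)N-\lambda\sigma(\bar y)=-\frac{\gamma D}2.
\]
Therefore $f_j(\bar y)-f_j(\bar x)=\frac12(\mu-L\gamma)D+\frac\mu2(a+b')\varepsilon^2$ for all $j$. Since $L\gamma>\mu$, this is negative for small $\varepsilon$.
\end{proof}

\begin{remark}\label{rem:sharp}
These instances satisfy Assumptions~\ref{ass:lip}--\ref{ass:rsc} with $\bar L=\mu<L$, and \texttt{MOIHT} started at $\bar x$ stops at once. Any other value $\bar L\in[\mu,L)$ is obtained by adding a variable and the term $\frac{\bar L}2z_{n+1}^2$ to each objective. Since the proposition applies to every $\kappa>\kappa^\star$, the constant in \eqref{eq:vi} is also the best possible.
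\end{remark}

\begin{example}\label{ex:two}
Let $m=2$, $r=1$, $s=4$, $n=5$, $L=1$ and $\mu=3/5$. With $\varepsilon=1/2$, the construction gives $\bar x=(1,1,1,1,0)^\top$, $\bar y=(0,0,0,0,\frac12)^\top$ and
\[
f_{1,2}(z)=\frac{\sigma(z)-4}3\pm\big(16z_5+2\sigma(z)-8\big)+\frac3{10}\|z-\bar x\|^2,
\qquad\sigma(z)=z_1+\cdots+z_4.
\]
The point $\bar x$ is $L$-stationary, yet $F(\bar y)=-\frac7{120}\one_2<\zero_2=F(\bar x)$. Here $s$ exceeds the scalar threshold $\kappa^2r=25/9$. By \cite{liu}, $\bar x$ therefore cannot be $L$-stationary for any convex combination of $f_1$ and $f_2$. The threshold for two objectives is $s^\star(5/3)=49/9$.
\end{example}

\section{Algorithmic Approaches with Global Guarantees}\label{sec:alg}

In this section, we first consider methods that return one solution, namely \texttt{MOIHT} and a variant with polynomial-time iterations. We then deal with the whole front.

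\subsection{Hard Thresholding with Polynomial-Time Iterations}

For one objective, subproblem \eqref{eq:moiht} is solved by sorting. A second objective already makes it hard.

\begin{proposition}\label{prop:hard}
For any fixed rational $L>0$, solving \eqref{eq:moiht} is $\mathcal{NP}$-hard, even for two strongly convex quadratic objectives.
\end{proposition}

\begin{proof}
Consider a Subset Sum instance with positive integers $c_1,\ldots,c_N$ and target $T>0$. Let $n=2N+1$, $s=N+1$ and $v=(c_1,\ldots,c_N,-T,0,\ldots,0)^\top$. The instance is solvable if and only if some $s$ components of $v$ sum to zero. For $f_{1,2}(x)=\frac12\|x\|^2-\one_n^\top x\pm v^\top x$ and $z\in\Omega$, we have
\[
Q_L(\zero_n,z)=|v^\top z|+\sum_{i\in S_1(z)}\Big(\frac L2z_i^2-z_i\Big)\ge-\frac s{2L}.
\]
Equality holds exactly when $z$ has $s$ components equal to $1/L$ and $v^\top z=0$.
\end{proof}

The strict inequality $L>\bar L$, however, leaves room for an approximation. The next lemma shows that polynomially many supports suffice to reproduce the first-order effect of any step, at the price of a slightly longer step. We count arithmetic operations and comparisons.

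\begin{lemma}\label{lem:family}
Given $G\in\R^{m\times n}$, $x\in\R^n$ and $\eta\in(0,1]$, a family $\mathcal F(G,x,\eta)$ of index sets of size at most $s$ with the following property can be listed in $(mn/\eta)^{O(m^2)}$ operations. For every $z\in\Omega$, there exist $J'\in\mathcal F(G,x,\eta)$ and $z'\in\R^n_{J'}$ such that
\[
Gz'=Gz,\qquad\|z'-x\|\le(1+\eta)\|z-x\|.
\]
\end{lemma}

\begin{proof}
The construction, based on dynamic programming, is given in Appendix~\ref{app:family}.
\end{proof}

The resulting method, which we call \texttt{DP-MOIHT}, is Algorithm~\ref{alg:dp}.

\begin{algorithm}[htbp]
\caption{\texttt{DP-MOIHT}}\label{alg:dp}
Input: $x_0\in\Omega$, $L>\bar L$, $\eta\in(0,1]$ such that $L'=L/(1+\eta)^2>\bar L$.\\
\For{$k=0,1,\ldots$}{
Let $G$ be the Jacobian of $F$ at $x_k$ and compute $\mathcal F_k=\mathcal F(G,x_k,\eta)$\\
Let $x_{k+1}$ minimize $Q_{L'}(x_k,\cdot)$ over $\bigcup_{J\in\mathcal F_k}\R^n_J$\label{step:min}
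}
\end{algorithm}

\begin{remark}\label{rem:cost}
Step~\ref{step:min} only requires linear algebra. Let $z$ minimize $Q_{L'}(x_k,\cdot)$ on $\R^n_J$, and let $I$ be the set of objectives attaining the maximum at $z$. On the affine subset of $\R^n_J$ where the linear terms indexed by $I$ coincide, $Q_{L'}(x_k,\cdot)$ agrees near $z$ with a strongly convex quadratic. Hence $z$ minimizes this quadratic on that set. It is thus enough to solve one linear system for each nonempty $I\subseteq\{1,\ldots,m\}$ and keep the best candidate. An iteration costs one Jacobian evaluation and $(mn/\eta)^{O(m^2)}$ operations, whatever the value of $s$. The parameter $\eta$ depends only on $L/\bar L$, and not on the desired accuracy.
\end{remark}

\subsubsection{Convergence Analysis}

The two algorithms can be analyzed together, because both achieve the full decrease $\theta_L(x_k)$.

\begin{lemma}\label{lem:decrease}
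Let Assumption~\ref{ass:lip} hold, $L>\bar L$, and let $\{x_k\}$ be generated by \texttt{MOIHT} or by \texttt{DP-MOIHT}. Then, $\{x_k\}\subseteq\Omega$ and there exists $\delta>0$ such that, for all $k$,
\begin{equation}\label{eq:decrease}
F(x_{k+1})\le F(x_k)+\big(\theta_L(x_k)-\delta\|x_{k+1}-x_k\|^2\big)\one_m.
\end{equation}
\end{lemma}

\begin{proof}
Feasibility holds by construction. For \texttt{MOIHT}, $Q_L(x_k,x_{k+1})=\theta_L(x_k)$, so \eqref{eq:descent} gives the claim with $\delta=(L-\bar L)/2$. For \texttt{DP-MOIHT}, let $z$ attain $\theta_L(x_k)$ and let $z'$ be given by Lemma~\ref{lem:family}. Then
\[
Q_{L'}(x_k,x_{k+1})\le Q_{L'}(x_k,z')\le Q_L(x_k,z)=\theta_L(x_k),
\]
and \eqref{eq:descent} gives the claim with $\delta=(L'-\bar L)/2$.
\end{proof}

We measure progress by
\[
\Gamma(x,y)=\min_{j=1,\ldots,m}\big(f_j(x)-f_j(y)\big),
\]
the amount by which $y$ improves on $x$ in all the objectives. Its supremum over $y$ is the merit function used in \cite{tanabe}. A point $x$ is weakly $r$-Pareto optimal if and only if $\Gamma(x,y)\le0$ for all $y\in\Omega_r$. We now state our main result.

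\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass:lip} hold, $L>\bar L$, and let $\{x_k\}$ be generated from any $x_0\in\Omega$ by \texttt{MOIHT} or by \texttt{DP-MOIHT}.
\begin{enumerate}
\item Under Assumption~\ref{ass:level}, the sequence has cluster points. Each cluster point $\bar x$ is $L$-stationary and satisfies $F(\bar x)\le F(x_0)$. If $s\ge s^\star(3/2)$, it also satisfies the global inequality \eqref{eq:vi}.
\item Under Assumption~\ref{ass:rsc}, let $\kappa=L/\mu$. The whole sequence converges to an $L$-stationary point $\bar x$, and $\|x_k-\bar x\|=O\big((1-1/\kappa)^{k/2}\big)$.
\item Under Assumption~\ref{ass:rsc}, let $\kappa=L/\mu\ge3/2$ and $s\ge s^\star(\kappa)$. With $t$ as in \eqref{eq:t},
\begin{equation}\label{eq:rate}
\Gamma(x_k,y)\le(1-t)^k\,\Gamma(x_0,y)\qquad\forall\,k\ge0,\ y\in\Omega_r.
\end{equation}
The limit $\bar x$ is weakly $r$-Pareto optimal, and it is $r$-Pareto optimal if $s>s^\star(\kappa)$.
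\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By \eqref{eq:decrease}, $\{F(x_k)\}$ is nonincreasing, so $\{x_k\}$ lies in the compact set $\{x\in\Omega\mid F(x)\le F(x_0)\}$. Hence cluster points exist in that set and $\{F(x_k)\}$ converges. Using \eqref{eq:decrease} again, we get $\theta_L(x_k)\to0$. For each $z\in\Omega$ we have $Q_L(x_k,z)\ge\theta_L(x_k)$, and passing to the limit along a subsequence gives $Q_L(\bar x,z)\ge0$. Thus $\bar x$ is $L$-stationary, and Proposition~\ref{prop:global} applies.

\item Assumption~\ref{ass:rsc} with $x=\zero_n$ shows that each $f_j$ is coercive on $\Omega$, so Point 1 applies. Also, $\mu\le\bar L<L$, so that $\omega=\sqrt{1-1/\kappa}\in(0,1)$. Let $\bar x$ be a cluster point. As $F(x_k)$ decreases to $F(\bar x)$, the numbers $\Gamma_k=\Gamma(x_k,\bar x)$ are nonnegative and tend to zero. By \eqref{eq:decrease},
\begin{equation}\label{eq:gamma}
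\Gamma_{k+1}\le\Gamma_k+\theta_L(x_k),\qquad\delta\|x_{k+1}-x_k\|^2\le\Gamma_k.
\end{equation}
Let $\rho=\min_{i\in S_1(\bar x)}|\bar x_i|$, with $\rho=\infty$ if $\bar x=\zero_n$. If $\|x_k-\bar x\|<\rho$, then $S_1(\bar x)\subseteq S_1(x_k)$, and so $z=x_k+(\bar x-x_k)/\kappa$ is feasible. Assumption~\ref{ass:rsc} then yields
\[
\theta_L(x_k)\le Q_L(x_k,z)=\frac1\kappa Q_\mu(x_k,\bar x)\le-\frac{\Gamma_k}\kappa,
\]
whence $\Gamma_{k+1}\le\omega^2\Gamma_k$. We conclude by a standard trapping argument (cf.\ \cite{attouch}). Choose $K$ such that
\[
\|x_K-\bar x\|+\frac{\sqrt{\Gamma_K/\delta}}{1-\omega}<\rho.
\]
By \eqref{eq:gamma} and induction, for all $k\ge K$ we have
\[
\|x_k-\bar x\|<\rho,\qquad\Gamma_k\le\omega^{2(k-K)}\Gamma_K,\qquad\|x_{k+1}-x_k\|\le\omega^{k-K}\sqrt{\Gamma_K/\delta}.
\]
The sequence therefore converges, necessarily to $\bar x$. Summing the last bound gives the rate.

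\item By \eqref{eq:theta} and Assumption~\ref{ass:rsc}, $\theta_L(x_k)\le t\,Q_\mu(x_k,y)\le-t\,\Gamma(x_k,y)$. Hence \eqref{eq:decrease} gives
\[
\Gamma(x_{k+1},y)\le\Gamma(x_k,y)+\theta_L(x_k)\le(1-t)\Gamma(x_k,y),
\]
which proves \eqref{eq:rate}. The claims on $\bar x$ follow from Point 2 and Corollary~\ref{cor:pareto}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Point 1 contains Proposition~\ref{prop:lm}. By Remark~\ref{rem:sharp}, neither the constant in Point 1 nor the threshold in Point 3 can be improved for \texttt{MOIHT}. The rate \eqref{eq:rate} is linear even at the threshold, since $t\ge\sqrt{a/r}/(2\kappa-1)$. If $s\ge s^\star(\kappa)+\kappa(\kappa-1)r$, then $t=1/(2\kappa-1)$, independently of $m$, $r$ and $n$.
\end{remark}

\subsection{Approximation of the Sparse Pareto Front}

The front-oriented method of \cite{lm} explores the supports found in an initialization phase, and its guarantee is stationarity within each of them. Since \eqref{eq:key} holds objective by objective, we can instead approach every $r$-sparse trade-off from one arbitrary starting point. Given a reference point $\zeta\in\R^m$, as in \cite{pascoletti}, consider the update
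\begin{equation}\label{eq:ref}
x_{k+1}\in\argmin_{z\in\Omega}\ \max_{j=1,\ldots,m}\big\{f_j(x_k)-\zeta_j+\nabla f_j(x_k)^\top(z-x_k)\big\}+\frac L2\|z-x_k\|^2.
\end{equation}
For $0<\varepsilon\le\Delta$, we take the reference points from the grid
\[
Z=\big\{F(x_0)+\varepsilon(i_1,\ldots,i_{m-1},0)^\top\ \big|\ i_j\in\mathbb Z,\ |i_j|\le\lceil2\Delta/\varepsilon\rceil\big\}.
\]

\begin{proposition}\label{prop:front}
Let Assumptions~\ref{ass:lip} and~\ref{ass:rsc} hold, $L>\bar L$, $\kappa=L/\mu\ge3/2$ and $s\ge s^\star(\kappa)$. For each $\zeta\in Z$, perform $K=\lceil t^{-1}\log(\Delta/\varepsilon)\rceil$ steps \eqref{eq:ref} from $x_0\in\Omega$, and let $X\subseteq\Omega$ collect the final points. Then, for every $y\in\Omega_r$ with $\|F(y)-F(x_0)\|_\infty\le\Delta$, there exists $x\in X$ such that $F(x)\le F(y)+2\varepsilon\one_m$.
\end{proposition}

\begin{proof}
Let $v=F(y)-F(x_0)$, and take the point $\zeta\in Z$ with $i_j=\lfloor(v_j-v_m)/\varepsilon\rfloor$. All the numbers $f_j(y)-\zeta_j$ lie in $[v_m,v_m+\varepsilon]$. Let $\Phi(x)=\max_j(f_j(x)-\zeta_j)$. By \eqref{eq:descent}, $\Phi(x_{k+1})$ is at most the optimal value in \eqref{eq:ref}. Testing \eqref{eq:ref} with the point given by Lemma~\ref{lem:key} and using Assumption~\ref{ass:rsc}, we get
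\[
\Phi(x_{k+1})\le\max_j\big\{f_j(x_k)-\zeta_j+t\,(f_j(y)-f_j(x_k))\big\}\le(1-t)\Phi(x_k)+t\,\Phi(y).
\]
Since $\Phi(x_0)-\Phi(y)\le\Delta$, it follows that $\Phi(x_K)\le\Phi(y)+\varepsilon$. Thus, for all $j$,
$f_j(x_K)-\zeta_j\le\Phi(y)+\varepsilon\le f_j(y)-\zeta_j+2\varepsilon$.
\end{proof}

\begin{remark}
A Pareto optimal solution $y$ of the $r$-sparse problem satisfies $f_j(y)\le f_j(\zero_n)$ for some $j$, and hence $\|y\|\le2\|\nabla f_j(\zero_n)\|/\mu$. A finite $\Delta$ therefore covers the entire front. Moreover, we may replace $\Omega$ and $L$ in \eqref{eq:ref} by $\bigcup_{J\in\mathcal F_k}\R^n_J$ and $L'$. By Lemma~\ref{lem:family} the optimal value does not increase, so the proof is unchanged.
\end{remark}

\section{Conclusions}\label{sec:concl}

In this paper, we turned the stationarity guarantee of \cite{lm} for \texttt{MOIHT} into a global one. We found the best constant in the inequality that compares an $L$-stationary point with all $r$-sparse vectors. For restricted strongly convex objectives, this gives linear convergence to a weakly $r$-Pareto optimal point under the exact condition $s\ge s^\star(\kappa)$. We also showed that, for a fixed number of objectives, none of these conclusions requires solving the $\mathcal{NP}$-hard subproblem.

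Some questions remain open. For $1<\kappa<3/2$, our results only place the threshold between $s^\star(\kappa)$ and $s^\star(3/2)$. The lower bound concerns $L$-stationary points, and the scalar results \cite{axiotis,liu} suggest that other methods could have a threshold linear in $\kappa$. Finally, \texttt{DP-MOIHT} is a complexity result: its exponent is large and we have not tested it numerically, so a practical method with the same guarantees is still to be found.

\appendix
\section{Proof of Lemma~\ref{lem:family}}\label{app:family}

We combine rounding and dynamic programming, as in the classical knapsack scheme \cite{ibarra}, with a normalization by a guessed set of columns. A related normalization is used for experimental design in fixed dimension in \cite{brown}.

\begin{proof}
Let $G_1,\ldots,G_n$ be the columns of $G$, $\varepsilon=\eta/(2m)$ and $N=\lceil n/\varepsilon\rceil$.

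\emph{Construction.} We enumerate the pairs $(B,\xi)$, where $B$ indexes a possibly empty set of linearly independent columns, forming the matrix $G_B$, and $\xi\in\{|x_1|,\ldots,|x_n|\}$. There are at most $n(n+1)^m$ pairs. For each of them, let $A$ be the set of indices $i$ such that $G_i=G_Bc_i$ for a (unique) vector $c_i$ with entries in $[-1,1]$. If $B=\emptyset$, then $A$ indexes the zero columns, the $c_i$ are empty, and products involving them are zero. Call $J$ \emph{compatible} if
\[
|J|\le s,\qquad B\cup\{i\mid|x_i|>\xi\}\subseteq J\subseteq A.
\]
Pairs with no compatible set are discarded. Whenever $|x_i|\le\xi$, write $x_i=\xi\tilde x_i$ with $|\tilde x_i|\le1$, taking $\tilde x_i=0$ if $\xi=0$. For a compatible $J$, define
\[
M_J=\sum_{i\in J}c_ic_i^\top,\qquad
h_J=\sum_{i\in A\setminus J}\tilde x_ic_i,\qquad
\beta_J=\sum_{i\in A\setminus J}\tilde x_i^2.
\]
Every entry of every summand lies in $[-1,1]$; round it down to a multiple of $1/N$. The three sums of rounded terms, together with $|J|$, form the \emph{signature} of $J$. Complete and partial signatures take at most $(s+1)(2nN+1)^{m^2+m+1}$ values.

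We scan the indices of $A$, putting each one in $J$ or, if allowed, leaving it out. After each index, we drop the choices with more than $s$ elements and retain one choice for each partial signature. Signatures are additive, so we end with one compatible set for every signature that occurs. The family $\mathcal F(G,x,\eta)$ collects these sets over all pairs. The total cost is $(mn/\eta)^{O(m^2)}$.

\emph{Approximation property.} Let $z\in\Omega$, $J=S_1(z)$ and $d=z-x$. Take $\xi=\max_{i\notin J}|x_i|$, so that $\xi\le\|x_{\bar J}\|\le\|d\|$. Among the sets $B\subseteq J$ indexing a basis of the span of $\{G_i\mid i\in J\}$, take one that maximizes $\det(G_B^\top G_B)$. For $i\in J$, replacing the $l$-th column of $G_B$ with $G_i=G_Bc_i$ multiplies this determinant by $(c_i)_l^2$. Hence $J\subseteq A$, and $J$ is compatible with $(B,\xi)$.

Let $J'$ be the retained set with the same signature as $J$. Corresponding entries of $(M_J,h_J,\beta_J)$ and $(M_{J'},h_{J'},\beta_{J'})$ differ by at most $n/N\le\varepsilon$. Moreover, $M_{J'}\succeq I$, because $B\subseteq J'$ and the $c_i$, $i\in B$, are the coordinate vectors. Consequently,
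\begin{equation}\label{eq:close}
M_J\preceq(1+m\varepsilon)M_{J'},\qquad
\|h_{J'}-h_J\|\le\sqrt m\,\varepsilon,\qquad
\|x_{\overline{J'}}\|^2\le\|x_{\bar J}\|^2+\varepsilon\xi^2\le(1+\varepsilon)\|x_{\bar J}\|^2.
\end{equation}
Let $C_J$ be the matrix with columns $c_i$, $i\in J$, so that $M_J=C_JC_J^\top$. Define $z'=x+d'+d''$, where
\[
d'_{J'}=C_{J'}^\top M_{J'}^{-1}C_Jd_J,\qquad
d''_{J'}=\xi\,C_{J'}^\top M_{J'}^{-1}(h_{J'}-h_J),
\]
and $d_i'=-x_i$, $d_i''=0$ for $i\notin J'$. Then $z'\in\R^n_{J'}$ and
\[
\sum_{i\in A}c_i(z_i'-x_i)=C_Jd_J+\xi(h_{J'}-h_J)-\xi h_{J'}=C_Jd_J-\xi h_J=\sum_{i\in A}c_i(z_i-x_i).
\]
Both $z$ and $z'$ vanish outside $A$, so multiplying by $G_B$ gives $Gz'=Gz$.

Finally, $\|C_{J'}^\top M_{J'}^{-1}v\|^2=v^\top M_{J'}^{-1}v\le\|v\|^2$ for every $v$. The first relation in \eqref{eq:close} shows that $M_{J'}^{-1/2}C_J$ has operator norm at most $\sqrt{1+m\varepsilon}$. Using the other two relations, we obtain
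\[
\|d'\|^2\le(1+m\varepsilon)\|d_J\|^2+(1+\varepsilon)\|x_{\bar J}\|^2\le(1+m\varepsilon)\|d\|^2,
\qquad
\|d''\|\le\sqrt m\,\varepsilon\,\xi\le m\varepsilon\|d\|.
\]
Thus $\|z'-x\|\le(1+2m\varepsilon)\|d\|=(1+\eta)\|z-x\|$.
\end{proof}

\end{document}
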